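# Sharp approximation factors for thermal Gaussian energies near collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a thermal Gaussian source with known spectral floor and known background, the minimax relative risk of estimating a degree-$n$ polynomial energy from $N$ copies tends to $1-e^{-\lambda}$. Here $\lambda$ is the limit of $\Gamma n^2/N$, the coefficient $\Gamma$ depends on the channel and the measurement, and one mode is least favorable. We ask within what factor the energy can still be located when $\lambda$ is large, the degree tending to infinity first. At fixed confidence of at least $3/4$, one mode permits a factor $e^{\Theta(\sqrt\lambda)}$. Once a sufficiently large multiple of $\lambda$ modes carry the maximal background, the optimal worst-polynomial factor is instead $e^{\lambda/4+O(\sqrt\lambda)}$. With $\lambda^2$ such modes, and a failure probability at most $\lambda^{-1/2}$ whose upper normal quantile $z$ is at most $\sqrt\lambda$, the exponent is $\frac14(\sqrt\lambda+z)^2+O(\log\lambda)$. These laws hold for collective quantum measurements and for heterodyne, each at its own scale. The upper bound is uniform in polynomial, dimension, floor, attenuation and background. It is attained by the root mean square of corrected observables over random subsets of the copies.

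**Keywords.** Thermal Gaussian states; confidence intervals; multiplicative error; quantum de Finetti theorem; random energy model.
**MSC 2020.** 62C20, 62F25, 81P50.

## 1 Introduction

Relative squared error saturates. An estimate that is a thousand times too small has almost the same loss as the estimate zero. A minimax risk near one therefore leaves open whether the data determine the order of magnitude of the target. We settle this question for high-order thermal energies.

We work in the model of Schubr [10]. One observes $N$ copies of a thermal state with occupation covariance
$$B=\eta A+B_0,\qquad A\succeq aI_d,$$
where only $A$ is unknown. The target is the source energy $F_f(A)$ of a known homogeneous polynomial $f$ of degree $n$. For explicit coefficients $\Gamma_Q$ and $\Gamma_H$, that paper proves that the quantum and heterodyne minimax risks tend to $1-e^{-\lambda}$ when $\Gamma n^2/N\to\lambda$. Its lower bound uses a single mode.

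On a single mode, $\log F_f(A)$ can be estimated with error of order $\sqrt\lambda$. We show that this rate fails for general polynomials. With enough modes at the maximal background level, the optimal logarithmic error at fixed confidence is
$$\frac{\lambda}{4}+O(\sqrt\lambda).$$
Here $n\to\infty$ at fixed large $\lambda$. The error has a different order from the one-mode error, but it stays bounded as the dimension grows.

The lower bound hides one slightly brighter mode among exponentially many nonorthogonal candidates. Most of the work is in the upper bound, which must cover every polynomial in every dimension. We show that a background-corrected observable acts in the limit as a positive mixture of lognormal operators. Spectral tail bounds do not follow directly, because the finite-degree observable is signed and the limiting operators are unbounded and noncommuting. Random subsampling of the copies controls the lower tail. A small deliberate under-subtraction of the background pays for noncommutativity in the upper tail.

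**Earlier work and what is added.** The closest result is [10], from which we take the model, the resource scales and the scalar score identity. Its variance bound gives no two-sided multiplicative guarantee at large $\lambda$. Wang [12] determines the sampling cost of high-order power sums at constant additive error, a criterion that does not locate small values within a factor. To our knowledge, the optimal factor for the present energies has not been studied.

Several ingredients are established. Lognormal limits of symmetric polynomials of degree of order $\sqrt N$ appear in [9]. Product generating functions for symmetric statistics come from [2], and quantum U-statistics of fixed order are treated in [3]. Mixtures of normalized Gaussian exponentials are multiplicative chaos [6]. The hidden-signal prior and truncated second moment are standard in detection theory [4], and their threshold is that of the random energy model [1]. We use the weak quantum de Finetti theorem [7] and upgrade it by spectral truncation, an idea used in [5]. Dimension-free Hilbert–Schmidt de Finetti theorems are proved in [5, 8]. Decomposing a state to lower its average variance is studied in [11]. Our additions are the sharp approximation law and a measurement that attains it uniformly.

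Section 2 states the results. Sections 3–4 construct the measurement and bound its tails. Section 5 proves the lower bound. Section 6 treats the number of modes and the copy budgets.

## 2 Experiment and main results

Let $\rho_B$ be the mixture of coherent states with amplitude law $\mathrm{CN}(0,B)$, so that $\mathbb E\,\hat b_i^\dagger\hat b_j=B_{ji}$. For $0\ne\phi\in\mathrm{Sym}^n(\mathbb C^d)$ and $f(z)=\langle\phi,z^{\otimes n}\rangle$, the energy is
$$F_f(A)=\mathbb E_{Z\sim \mathrm{CN}(0,A)}|f(Z)|^2=n!\,\langle\phi,A^{\otimes n}\phi\rangle. \tag{1}$$
We observe $\rho_B^{\otimes N}$ with $B=\eta A+B_0$ and $A\succeq aI_d$. The polynomial and the parameters $a>0$, $0<\eta\le1$, $B_0\succeq0$ are known. Put
$$c=\eta a,\quad b=\|B_0\|,\quad s_0=c+b,\qquad \Gamma_Q=\frac{s_0(1+s_0)}{c^2},\quad \Gamma_H=\frac{(1+s_0)^2}{c^2}. \tag{2}$$

Class $Q$ consists of all collective POVMs with a real outcome $Y$. Class $H$ consists of all decisions, possibly randomized, based on the heterodyne records $Z_r\sim\mathrm{CN}(0,B+I)$. For $\nu\in\{Q,H\}$ define
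$$W_\nu(\delta)=\sup_{f}\inf\Big\{w\ge0:\ \exists\,Y\text{ in class }\nu,\ \ \inf_{A\succeq aI_d}\Pr{}_A\Big(e^{-w}\le \frac{Y}{F_f(A)}\le e^{w}\Big)\ge1-\delta\Big\}. \tag{3}$$
Thus $e^{W_\nu(\delta)}$ is the best factor for the worst polynomial.

A *$\lambda$-sequence* for $\nu$ is any choice of finite $d_n$ and of $a_n,\eta_n,B_{0,n},N_n$ with
$$\Gamma_{\nu,n}\,n^2/N_n\to\lambda\qquad(n\to\infty).$$
All limits below are taken along such a sequence, and we usually suppress $n$. Let $G$ be standard normal and $\bar\Phi(z)=\Pr(G>z)$. Define $z_\delta$ by $\bar\Phi(z_\delta)=\delta$.

Both theorems hold with an absolute constant $\kappa_0$, under the standing assumptions
$$\lambda\ge\kappa_0,\qquad \bar\Phi(\sqrt\lambda)\le\delta\le\tfrac14. \tag{4}$$

**Theorem 2.1 (Sharp approximation factor).** *Assume (4) and let $\nu\in\{Q,H\}$. Along every $\lambda$-sequence,*
$$\limsup W_\nu(\delta)\le\tfrac14(\sqrt\lambda+z_\delta)^2+\kappa_0\log\lambda. \tag{5}$$
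*If the largest eigenvalue of each $B_{0,n}$ has multiplicity at least $D$, for an integer $D\ge\kappa_0\lambda$, then*
$$\liminf W_\nu(\delta)\ge\tfrac14(\sqrt\lambda+z_\delta)^2-\kappa_0\Big(\log\lambda+\delta\sqrt\lambda+\frac{\lambda}{\sqrt D}\Big). \tag{6}$$

For fixed $\delta$, both bounds are $\lambda/4+O(\sqrt\lambda)$. For $\delta\le\lambda^{-1/2}$ and $D\ge\lambda^2$, they agree up to $O(\log\lambda)$. When $B_0=bI_d$, including the case of no background, the multiplicity condition just says $d\ge D$.

**Theorem 2.2 (Number of modes).** *Assume (4), and take a $\lambda$-sequence with fixed $d$ and $B_{0,n}=b_nI_d$.*

*(i) If $d=1$, every limit point of $W_\nu(\delta)$ lies in $[z_\delta\sqrt\lambda,\ z_{\delta/2}\sqrt\lambda]$.*

*(ii) For every $d$, $\liminf W_\nu(\delta)$ is at least a positive absolute multiple of $\min(\lambda,\sqrt{d\lambda})$. For $\nu=H$, $\limsup W_\nu(\delta)$ is at most a $\delta$-dependent multiple of this quantity. The same upper bound holds for $\nu=Q$ if $\inf_n s_{0,n}>0$, with a constant that also depends on this infimum.*

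## 3 A subsampled observable and its limit

An example explains the constant $1/4$. Take $f=\sum_j z_j^n$ and a diagonal source near the floor. The ratio of an unbiased estimate to the energy then behaves like
$$\sum_j p_j\,e^{\sqrt\lambda G_j-\lambda/2},$$
where the $G_j$ are independent standard normals and $p_j$ is the energy share of mode $j$. The ratio is near $1$ if all shares are tiny. Its logarithm is $-\lambda/2+O(\sqrt\lambda)$ if one share dominates. Centering between these extremes leaves an error $\lambda/4$. We now build an estimator that stays within essentially the same range for every polynomial.

### 3.1 Construction

Add an independent $\mathrm{CN}(0,bI-B_0)$ displacement to each copy or record. This replaces $B_0$ by $bI$ and does not change $\Gamma=\Gamma_\nu$. In Sections 3–4 we may therefore assume
$$B=C+bI,\qquad C=\eta A\succeq cI.$$
We estimate $F(C)=\langle\phi,C^{\otimes n}\phi\rangle$, a known multiple of $F_f(A)$. Put
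$$t=1-\frac1\lambda,\quad \Lambda=\frac\lambda t,\quad \theta=\frac{n}{tN},\quad \ell_n=\frac{(\Gamma-1)n\theta}{2},\quad C_*=C+\frac{c\ell_n}{n}I. \tag{7}$$
Then $n\theta\Gamma\to\Lambda\le\lambda+2$. Since $\Gamma\ge1$, the sequence $\ell_n$ is nonnegative and bounded, and $n^2=O(N)$.

For a matrix $X$, define on one copy
$$\widehat C(X)=\begin{cases}\sum_{i,j}X_{ij}\hat b_i^\dagger\hat b_j-(b-c\ell_n/n)\operatorname{Tr}X,&\nu=Q,\\[2pt] Z^*XZ-(1+b-c\ell_n/n)\operatorname{Tr}X,&\nu=H.\end{cases}$$
Its mean is $\operatorname{Tr}XC_*$. Write $(m)_k=m(m-1)\cdots(m-k+1)$. For a set $S$ of $m\ge n$ copies, let
$$K_S=\frac1{(m)_n}\sum_{r_1,\dots,r_n\in S\ \text{distinct}}(\widehat C_{r_1}\otimes\cdots\otimes\widehat C_{r_n})(|\phi\rangle\langle\phi|). \tag{8}$$
The map inside the sum is the linear extension of $X_1\otimes\cdots\otimes X_n\mapsto\prod_j\widehat C_{r_j}(X_j)$.

Call $S$ *admissible* if $\big||S|-tN\big|\le N^{2/3}$, and put $\pi_S=t^{|S|}(1-t)^{N-|S|}$. The admissible sets have total weight tending to one. We measure
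$$Y_0=e^{-\ell_n}\sqrt V,\qquad V=\sum_{S\ \text{admissible}}\pi_SK_S^2. \tag{9}$$
This observable does not depend on the unknown $C$. For $\nu=Q$, the operators $K_S$ and $V$ are self-adjoint direct sums over the finite-dimensional photon-number sectors. For $\nu=H$, they are functions of the records.

The remaining notation depends on $C$ and is used only in the analysis. Set
$$\psi=\frac{(C_*^{1/2})^{\otimes n}\phi}{\sqrt{F(C_*)}},\qquad R_k=\operatorname{Tr}_{n-k}|\psi\rangle\langle\psi|,\qquad \xi(X)=\widehat C(C_*^{-1/2}XC_*^{-1/2})-\operatorname{Tr}X.$$
Then $\widetilde K_S=K_S/F(C_*)$ is given by (8) with $\psi$ in place of $\phi$ and $\operatorname{Tr}+\,\xi$ in place of $\widehat C$.

Represent one copy by a unit vector $\omega$ in a Hilbert space $\mathcal H$. For $\nu=Q$, take $\omega=\rho_B^{1/2}$ among the Hilbert–Schmidt operators, with observables acting by left multiplication. For $\nu=H$, take $\omega=1$ in $L^2$ of the record law. In both cases $\xi(X)\omega\perp\omega$. Put $\Omega=\omega^{\otimes N}$.

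Let $J=C_*^{-1}(B+I)$ and $\beta=(1+s_0)/c$. For $\nu=Q$, let $H=C_*^{-1}B$ and $\alpha=s_0/c$. For $\nu=H$, let $H=J$ and $\alpha=\beta$. With $\Delta_n=cC_*^{-1}$,
$$\Gamma=\alpha\beta,\quad 0\preceq\Delta_n\preceq I,\quad 0\preceq H\preceq I+(\alpha-1)\Delta_n,\quad 0\preceq J\preceq I+(\beta-1)\Delta_n. \tag{10}$$
Writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, Wick's rule gives
$$\langle\xi(X)\omega,\xi(X')\omega\rangle=\operatorname{Tr}(X^*JX'H),\qquad \|\xi(X)\xi(X')\omega\|\le3\Gamma^{3/2}\|X\|_2\|X'\|_2. \tag{11}$$
Indeed, the centered fourth moment is a sum over the nine derangements of four factors. Each cycle gives a trace with weights $H$ or $J$ between consecutive factors, and at least one weight is $H$. The product of the four weight norms is thus at most $\alpha\beta^3\le\Gamma^3$.

### 3.2 The limiting reduced tensors

Fix any sequence of polynomials and allowed source covariances. For each $n$, choose an eigenbasis of $R_1$ with nonincreasing eigenvalues, and use it to embed $\mathbb C^{d_n}$ in $\ell^2$. Extend $H,J,\Delta_n$ by zero. Extend $\xi$ by compression to the Hilbert–Schmidt class $\mathfrak S_2$ of $\ell^2$. For $v$ in the unit ball of $\ell^2$, write $\gamma=vv^*$.

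We use the weak quantum de Finetti theorem [7, Theorem 2.2]. Suppose that, for every $k$, the $k$-particle reductions of a sequence of states on $\mathrm{Sym}^n(\ell^2)$ converge weakly-$*$ in trace class. The theorem says that the limits equal $\int\gamma^{\otimes k}d\mu(v)$ for a single Borel probability measure $\mu$ on the unit ball.

**Lemma 3.1.** *Along a subsequence, $R_k\to\int\gamma^{\otimes k}d\mu$ in Hilbert–Schmidt norm for every $k$. If $X_n\to X$ weakly in $\mathfrak S_2$, then for every $k\ge0$,*
$$R_k[X_n]:=\operatorname{Tr}_{n-k}\Big[\big(I^{\otimes k}\otimes(I+X_n/n)^{\otimes(n-k)}\big)R_n\Big]\ \longrightarrow\ \int e^{\operatorname{Tr}\gamma X}\gamma^{\otimes k}\,d\mu \tag{12}$$
*in the same norm, and $\|R_k[X_n]\|_2\le e^{\|X_n\|_2}$.*

*Proof.* Compactness and the cited theorem give weak-$*$ convergence along a subsequence. Let $P$ project onto the coordinates beyond the first $D$, and let $P_i$ denote its action on slot $i$. Norm convergence follows once we show
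$$\|P_1R_k\|_2^4\le\frac1D+\frac2{n-k+1}, \tag{13}$$
because compressing $R_k$ to the first $D$ coordinates changes it by at most $2k\|P_1R_k\|_2$.

Positivity of $R_k$ gives
$$\|P_1R_k\|_2^2=\operatorname{Tr}\big(R_k\,R_k^{1/2}P_1R_k^{1/2}\big)\le\|P_1R_kP_1\|_2.$$
In $\psi\otimes\psi$, mark the slots of the second factor by primes, and let $\mathsf s_{ij'}$ swap two slots. Put $\mathcal I=\{1,k+1,\dots,n\}$, $p=|\mathcal I|$ and
$$\mathsf S=p^{-2}\sum_{i,j\in\mathcal I}P_iP_{j'}\mathsf s_{ij'}.$$
With expectations taken in $\psi\otimes\psi$, symmetry gives
$$\|P_1R_kP_1\|_2^2=\langle\mathsf S\,\mathsf s_{22'}\cdots\mathsf s_{kk'}\rangle\le\langle|\mathsf S|\rangle,$$
since the product of swaps is a Hermitian unitary commuting with $\mathsf S$. On the two symmetric $p$-particle spaces, with annihilators $\mathsf a_x$ and $\mathsf a'_x$,
$$p^2\mathsf S=\Big(\sum_{x>D}\mathsf a_x^\dagger\mathsf a'_x\Big)\Big(\sum_{x>D}\mathsf a_x^\dagger\mathsf a'_x\Big)^\dagger-\sum_{x>D}\mathsf a_x^\dagger\mathsf a_x\succeq-p.$$
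Hence $\langle|\mathsf S|\rangle\le\langle\mathsf S\rangle+2/p$. Finally, $\langle\mathsf S\rangle=\|PR_1P\|_2^2\le1/D$ by the ordering of the eigenvalues. This proves (13).

For (12), expand
$$R_k[X_n]=\sum_j\binom{n-k}{j}n^{-j}\operatorname{Tr}_j\big[(I^{\otimes k}\otimes X_n^{\otimes j})R_{k+j}\big].$$
The $j$th term has norm at most $\|X_n\|_2^j/j!$. It converges in norm, because $R_{k+j}$ does and contraction against a fixed Hilbert–Schmidt tensor is a compact map. Dominated convergence finishes the proof. □

Pass to a further subsequence on which $\ell_n\to\ell$, $F(C)/F(C_*)\to\varrho$, and $\Delta_n\to\Delta$ in the weak operator topology. We may also assume that the uniformly bounded forms
$$q_n(X,X')=n\theta\operatorname{Tr}(X^*JX'H)$$
converge pointwise on $\mathfrak S_2$ to a form $q$. Define
$$h(v)=\langle v,\Delta v\rangle,\qquad \bar h(v)=\|v\|^2-h(v),\qquad \sigma_v^2=q(\gamma,\gamma).$$

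**Lemma 3.2.** *These limits satisfy*
$$\sigma_v^2\le\Lambda-2\ell\,(1-h(v)),\qquad e^{-\ell}\int e^{\ell\bar h}\,d\mu\ \le\ \varrho\ \le\ \int e^{-\ell h}\,d\mu. \tag{14}$$

*Proof.* We have $q_n(\gamma,\gamma)=n\theta\langle v,Hv\rangle\langle v,Jv\rangle$. For $x\in[0,1]$, convexity gives
$$(1+(\alpha-1)x)(1+(\beta-1)x)\le\Gamma-(\Gamma-1)(1-x).$$
Together with (10), this proves the first bound.

Next,
$$F(C)/F(C_*)=\operatorname{Tr}\big[R_n(I-\ell_n\Delta_n/n)^{\otimes n}\big].$$
With $P$ as above, $\Delta_n\succeq\Delta_n-P\Delta_nP$. The latter operators have rank at most $2D$ and converge weakly in $\mathfrak S_2$. Tensor powers preserve the order of positive operators, so (12) with $k=0$ yields
$$\varrho\le\int e^{-\ell\langle v,(\Delta-P\Delta P)v\rangle}d\mu.$$
Let $D\to\infty$. For the lower bound on $\varrho$, write
$$I-\frac{\ell_n}{n}\Delta_n=\Big(1-\frac{\ell_n}{n}\Big)\Big(I+\frac{\ell_n}{n-\ell_n}(I-\Delta_n)\Big)$$
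and apply the same truncation to $I-\Delta_n$. □

### 3.3 Action on product vectors

For $\zeta\in\mathfrak S_2$, let $\omega_\zeta=\omega+\theta\xi(\zeta)\omega$ and $e_S(\zeta)=\omega_\zeta^{\otimes S}$. By (11), uniformly over admissible $S$,
$$\langle e_S(\zeta),e_S(\zeta')\rangle=\Big(1+\frac{q_n(\zeta,\zeta')}{tN}\Big)^{|S|}\to e^{q(\zeta,\zeta')}. \tag{15}$$

**Lemma 3.3.** *For each $\zeta\in\mathfrak S_2$, uniformly over admissible $S$,*
$$\Big\|\widetilde K_Se_S(\zeta)-\int e^{q(\gamma,\zeta)}e_S(\zeta+\gamma)\,d\mu\Big\|\to0. \tag{16}$$

*Proof.* Implied constants may depend on $\zeta$ and $\lambda$. Put $m=|S|$ and $X_n=n\theta J\zeta H$. Since $\operatorname{Tr}(XX_n)=q_n(X^*,\zeta)$, the sequence $X_n$ converges weakly. Define
$$L(X)=\xi(X)\omega_\zeta-n^{-1}\operatorname{Tr}(XX_n)\,\omega_\zeta,\qquad L_0(X)=\xi(X)\omega.$$
Both maps take values in $\omega^\perp$. By (11) and $\theta\Gamma=O(1/n)$, their norms as maps from $\mathfrak S_2$ satisfy
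$$\|L_0\|\le\sqrt\Gamma,\qquad \|L-L_0\|=O(\sqrt\Gamma/n).$$

For $d\times d$ matrices $X$ we have $(\operatorname{Tr}X+\xi(X))\omega_\zeta=\operatorname{Tr}[X(I+X_n/n)]\,\omega_\zeta+L(X)$. The two vectors in (16) therefore equal
$$\sum_{k\le n}\frac{(n)_k}{(m)_k}\,\mathcal J_kL^{\otimes k}\big(R_k[X_n]\big)\quad\text{and}\quad \sum_{k\le m}\theta^k\,\mathcal J_kL_0^{\otimes k}\Big(\int e^{q(\gamma,\zeta)}\gamma^{\otimes k}d\mu\Big). \tag{17}$$
Here, for symmetric $\Theta\in(\omega^\perp)^{\otimes k}$,
$$\mathcal J_k\Theta=\sum_{T\subseteq S,\ |T|=k}\Theta_T\otimes\omega_\zeta^{\otimes(S\setminus T)}.$$

Let $\mathsf M$ send $\omega$ to $\omega_\zeta$ and act as $1/2$ on $\omega^\perp$. Then
$$\|\mathsf M\|^2\le1+2\|\omega_\zeta-\omega\|^2=1+O(1/N).$$
The vector $\mathcal J_k\Theta$ is the image under $\mathsf M^{\otimes S}$ of the orthogonal sum $2^k\sum_T\Theta_T\otimes\omega^{\otimes(S\setminus T)}$. Thus $\|\mathcal J_k\|=O\big(2^k\binom mk^{1/2}\big)$.

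Since $(n)_k/(m)_k\le(n/m)^k$ and $\Gamma n^2/m$ is bounded, the $k$th terms in (17) have norm at most $O(1)^{k+1}/\sqrt{k!}$. For fixed $k$, their difference tends to zero by (12), the bound on $L-L_0$, and $(n)_k/(m)_k\sim\theta^k$. Summing over $k$ proves (16). □

## 4 Uniform tail bounds

**Proposition 4.1.** *Let $\lambda\ge2$, $y\ge0$ and $\epsilon>0$. Along every $\lambda$-sequence, with arbitrary polynomials and allowed source covariances,*
$$\limsup\ \mathbb E\,Y_0/F(C)\le e, \tag{18}$$
$$\limsup\ \Pr\big(Y_0/F(C)\le\epsilon\,e^{-\Lambda/2-y\sqrt\Lambda}\big)\le(1+2\epsilon)\,\mathbb E\min\{1,e^{\sqrt\Lambda(G_+-y)}\}, \tag{19}$$
*where $G_+=\max(G,0)$.*

To prove either bound, first take a subsequence attaining the limit superior. Then extract the limits of Section 3.2.

### 4.1 The upper tail

**Lemma 4.2.** *Fix $n$ and $v$. The one-copy state is a mixture of states in which the variance of $\xi(\gamma)$ has average at most $(\Gamma-1)\langle v,(I-\Delta_n)v\rangle$.*

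*Proof.* For heterodyne, use point masses. In the quantum case we may assume $0\ne v\in\mathbb C^d$. Put $w=C_*^{-1/2}v$ and $u=w/\|w\|$. Up to an additive constant, $\xi(\gamma)$ is $\|w\|^2$ times the photon number of mode $u$.

The state $\rho_B$ is $\rho_{s_0I}$ displaced by $Z\sim\mathrm{CN}(0,C-cI)$. Given $Z$, mode $u$ is in a product with the other modes. After undoing the displacement and adjusting a phase, its photon number is
$$\mathsf n=\hat b^\dagger\hat b+r(\hat b+\hat b^\dagger)+r^2,\qquad r=|u^*Z|.$$
Purify this thermal mode by a two-mode squeezed vacuum $\Xi$. On the purifying mode, measure
$$\mathsf n'=\hat b'^\dagger\hat b'+\tau r(\hat b'+\hat b'^\dagger)+r^2,\qquad \tau=\frac{2\sqrt{s_0(1+s_0)}}{2s_0+1}.$$
The two undisplaced photon numbers agree on $\Xi$. The two quadratures have variance $2s_0+1$ and correlation $\tau$. Hence
$$\|(\mathsf n-\mathsf n')\Xi\|^2=r^2/(2s_0+1)\le r^2.$$
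The left side bounds the average conditional variance of $\mathsf n$. Averaging over $Z$, the average variance of $\xi(\gamma)$ is at most
$$\|w\|^2\,w^*(C-cI)w\le c^{-1}\langle v,(I-\Delta_n)v\rangle.$$
Finally, $c^{-1}\le\Gamma_Q-1$. □

*Proof of (18).* Let $T$ be the column $(\sqrt{\pi_S}K_S)_S$ over admissible sets, with polar decomposition $T=U\sqrt V$. Then $\mathbb E\sqrt V=\langle U\Omega,T\Omega\rangle$. Lemma 3.3 with $\zeta=0$ gives
$$\frac{T\Omega}{F(C_*)}=\int T_\gamma\Omega\,d\mu+o(1),\qquad T_\gamma=\Big(\sqrt{\pi_S}\prod_{r\in S}(1+\theta\xi_r(\gamma))\Big)_{S\ \text{admissible}}.$$
Restoring the inadmissible sets shows that
$$T_\gamma^\dagger T_\gamma\preceq\prod_{r=1}^N\big(1+2t\theta\xi_r(\gamma)+t\theta^2\xi_r(\gamma)^2\big).$$

Decompose each copy independently as in Lemma 4.2. Let $\mathsf m$ and $\mathsf v$ be the conditional mean and variance of $\xi(\gamma)$. Cauchy–Schwarz in each resulting product state gives
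$$|\langle U\Omega,T_\gamma\Omega\rangle|\le\Big(\mathbb E\sqrt{(1+t\theta\mathsf m)^2+t\theta^2\big((1-t)\mathsf m^2+\mathsf v\big)}\Big)^N.$$
We have $\mathbb E\mathsf m=0$ and $\mathbb E\mathsf m^2\le\Gamma$. Also $\xi(\gamma)\succeq-\Gamma$, so $1+t\theta\mathsf m\ge1-\theta\Gamma\to1$. Apply $\sqrt{x^2+x'}\le x+x'/(2x)$ to bound the right side by
$$\exp\Big(\frac{n\theta\,[(1-t)\Gamma+\mathbb E\mathsf v]}{2(1-\theta\Gamma)}\Big).$$
This is bounded uniformly in $v$. By Lemma 4.2 and $(1-t)\Lambda\le2$, its limit superior is at most $e^{1+\ell\bar h(v)}$. Integrating and using (14),
$$\limsup\frac{\mathbb E\sqrt V}{F(C_*)}\le e\int e^{\ell\bar h}d\mu\le e^{1+\ell}\varrho.$$
Since $\varrho>0$, this is (18). □

### 4.2 The lower tail

*Proof of (19).* Let $\Pi$ be the spectral projection of the event in (19). Put $\chi_n=\Pi\Omega$ and
$$p_n=\|\chi_n\|^2=\langle\chi_n,\Omega\rangle.$$
We may assume $p_n\to p>0$. With $u=e^{\ell-\Lambda/2-y\sqrt\Lambda}$, the definition of the event gives
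$$\sum_{S\ \text{admissible}}\pi_S\|\widetilde K_S\chi_n\|^2\le r_n^2p_n,\qquad r_n\to r:=\epsilon u\varrho. \tag{20}$$

*Subsampling regularizes the vector.* Let $\chi_{n,S}\in\mathcal H^{\otimes S}$ be the partial inner product of $\chi_n$ with $\omega$ on every copy outside $S$. This contraction commutes with $\widetilde K_S$. Let $\mathcal N$ count the tensor factors lying in $\omega^\perp$.

Decompose $\chi_n$ orthogonally according to the set of such factors. A component with $k$ of them survives the contraction with $\pi$-probability $t^k$. Therefore
$$\sum_S\pi_S\|t^{-\mathcal N/2}\chi_{n,S}\|^2=\|\chi_n\|^2\le1.$$
By Markov's inequality and (20), for large $n$ some admissible $S=S_n$ satisfies
$$\|\widetilde K_S\chi_{n,S}\|\le r_n\sqrt{2p_n},\qquad \|t^{-\mathcal N/2}\chi_{n,S}\|\le2. \tag{21}$$

*Passage to Fock space.* Let $\mathcal F$ be the symmetric Fock space over the completion of $(\mathfrak S_2,q)$ modulo null vectors. Write $\mathcal N$ for its number operator as well. The exponential vectors $e(\zeta)$, $\zeta\in\mathfrak S_2$, have the limiting inner products in (15). Their span $\mathcal D$ is dense.

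The polynomials $\zeta\mapsto\langle\chi_{n,S},e_S(\zeta)\rangle$ are uniformly bounded on balls. Cauchy's estimate makes them equicontinuous, so a subsequence converges pointwise. By (15), the limit defines a functional on $\mathcal D$ of norm at most $\sqrt p$. It therefore equals $\langle\chi,e(\zeta)\rangle$ for some $\chi\in\mathcal F$ with
$$\|\chi\|^2\le p,\qquad\langle\chi,e(0)\rangle=p. \tag{22}$$
We have $t^{-\mathcal N/2}e_S(\zeta)=e_S(\zeta/\sqrt t)$. The same argument and the second bound in (21) then show that $\chi=t^{\mathcal N/2}\chi'$ for some $\chi'\in\mathcal F$.

Let $\varphi(\gamma)$ be the sum of the creation and annihilation operators of $\gamma$ on $\mathcal F$. Put
$$E_\gamma=\exp\big(\varphi(\gamma)-\sigma_v^2/2\big).$$
This operator is positive and self-adjoint, and $E_\gamma e(\zeta)=e^{q(\gamma,\zeta)}e(\zeta+\gamma)$. Lemma 3.3, dominated convergence and the first bound in (21) give
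$$\Big|\int\langle\chi,E_\gamma g\rangle\,d\mu\Big|\le r\sqrt{2p}\,\|g\|,\qquad g\in\mathcal D. \tag{23}$$

On the sector $\mathcal N=k$, the power $\varphi(\gamma)^j$ has norm at most $(4\Lambda(k+j))^{j/2}$. So $E_\gamma$ has norm $e^{O(1+\sqrt k)}$ there. It follows that $E_\gamma t^{\mathcal N/2}$ is bounded, uniformly in $v$.

In (23), take $g=t^{\mathcal N/2}g'$ with $g'\in\mathcal D$ tending to $\chi'$. Using (22) and then (14), we obtain
$$\int\langle\chi,E_\gamma\chi\rangle\,d\mu\le\sqrt2\,rp\le2\epsilon up\int e^{-\ell h}d\mu.$$
Hence there is a $v$ for which $E=e^{\ell h(v)}E_\gamma/u$ satisfies $\langle\chi,E\chi\rangle\le2\epsilon p$.

*A scalar estimate.* In the vacuum, $\log E$ is normal with variance $\sigma_v^2\le\Lambda$. By (14), its mean is
$$\ell h(v)-\sigma_v^2/2-\log u\ge y\sqrt\Lambda.$$
Cauchy–Schwarz and (22) now yield
$$p^2\le\langle\chi,(1+E)\chi\rangle\,\langle e(0),(1+E)^{-1}e(0)\rangle\le p(1+2\epsilon)\,\mathbb E\min\{1,e^{\sqrt\Lambda(G_+-y)}\}.$$
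Dividing by $p$ proves (19). □

### 4.3 The confidence interval

We use the elementary estimates, valid for $z,s\ge0$,
$$\bar\Phi(z)\asymp\frac{e^{-z^2/2}}{1+z},\qquad \bar\Phi(z+s)\le e^{-s/2}\,\bar\Phi(z). \tag{24}$$
Take $z=z_\delta\le\sqrt\lambda$, $s=2\log\lambda/\sqrt\Lambda$, $y=z+2s$ and $\epsilon=1/\lambda$. On the event $G_+<z+s$,
$$\sqrt\Lambda(G_+-y)\le-2\log\lambda+z(G_+-z).$$
The expectation in (19) is therefore at most
$$\bar\Phi(z+s)+2\lambda^{-2}e^{-z^2/2}\le\delta\big(e^{-s/2}+O(\lambda^{-3/2})\big).$$
For $\kappa_0$ large, the right side of (19) is then at most $\delta(1-\lambda^{-1/2})$. By (18), the event $Y_0/F(C)>\lambda/\delta$ has limiting probability at most $e\delta/\lambda$.

These two bounds sum to less than $\delta$, and they hold along arbitrary sequences of polynomials and covariances. Thus, for all large $n$ and uniformly in $f$ and $A$,
$$\lambda^{-5}e^{-\Lambda/2-z\sqrt\Lambda}\le Y_0/F(C)\le\lambda/\delta$$
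with probability at least $1-\delta$. By (24) and $\Lambda\le\lambda+2$, the logarithmic length of this interval is
$$\tfrac12\lambda+z\sqrt\lambda+\tfrac12z^2+O(\log\lambda)=\tfrac12(\sqrt\lambda+z)^2+O(\log\lambda).$$
Dividing $Y_0$ by the geometric midpoint of the interval proves (5).

## 5 The many-mode lower bound

### 5.1 Likelihoods of nonorthogonal spikes

We return to the original background. Fix $\vartheta>0$. For a unit vector $u$ in the top eigenspace of $B_0$, consider
$$A_0=aI,\qquad A_u=a\Big(I+\frac{\vartheta\sqrt\lambda}{n}uu^*\Big).$$
Write $\rho_0$ and $\rho_u$ for the $N$-copy states. For heterodyne, read states as densities and traces as integrals.

The occupation of mode $u$ changes from $s_0$ to $s_1=s_0+c\vartheta\sqrt\lambda/n$, and the orthogonal modes are unchanged. Let $G_u$ be the total photon count, or total heterodyne intensity, in mode $u$, standardized under $\rho_0$. Each $G_u$ commutes with $\rho_0$.

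Put $\mathsf v(s)=s(1+s)$ for $\nu=Q$ and $\mathsf v(s)=(1+s)^2$ for $\nu=H$. Integrating the geometric or exponential score, as in [10], gives $\rho_u=\rho_0L_u$, where
$$L_u=e^{\vartheta_nG_u-\varkappa_n},\qquad \vartheta_n=\sqrt{N\mathsf v(s_0)}\int_{s_0}^{s_1}\frac{ds}{\mathsf v(s)},\qquad \varkappa_n=N\int_{s_0}^{s_1}\frac{(s-s_0)\,ds}{\mathsf v(s)}.$$
Since $s_1/s_0\to1$, we have $\vartheta_n\to\vartheta$ and $\varkappa_n\to\vartheta^2/2$.

The observables $G_u$ and $G_{u'}$ need not commute with each other. Because both commute with $\rho_0$, the formula
$$E\times E'\mapsto\operatorname{Tr}\rho_0\mathbf 1_E(G_u)\mathbf 1_{E'}(G_{u'})$$
still defines a probability law on $\mathbb R^2$. Its characteristic function factors over copies. It is therefore the law of a standardized sum of independent pairs, whose correlation is $r=|u^*u'|^2$ by Wick's rule.

The one-copy marginals have kurtosis $9+1/\mathsf v(s_0)$ for counts and $9$ for intensities. Also $N\mathsf v(s_0)\to\infty$, because $\Gamma\mathsf v(s_0)\ge1$. For fixed $r$, Lyapunov's theorem shows that the joint law tends to that of a standard normal pair $(G,G')$ with correlation $r$.

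### 5.2 A truncated mixture

**Lemma 5.1.** *There is an absolute constant $\kappa_1\ge2$ with the following property. Let $y\ge0$, $p=\bar\Phi(y)$, $\vartheta\ge\max(1,y)$, and let $M$ be a positive integer. Suppose the top background multiplicity is always at least an integer $D\ge\kappa_1\vartheta^2$, and*
$$p(1-\delta)-\delta>\sqrt{\delta p}\,\Big(\frac{\kappa_1\vartheta^2}{D}+\frac{e^{\vartheta^2/2-\vartheta y}}{M}\Big)^{1/2}. \tag{25}$$
*Then $\liminf 2W_\nu(\delta)\ge\vartheta\sqrt\lambda-\log M$.*

*Proof.* Put $\widetilde L_u=L_u\mathbf 1(G_u\le\vartheta-y)$. These observables are uniformly bounded. The normal limit and a Gaussian change of mean give
$$\operatorname{Tr}\rho_0\widetilde L_u\to p,\qquad \lim\operatorname{Tr}\rho_0\widetilde L_u^2\le p\,e^{\vartheta^2/2-\vartheta y},$$
$$\lim\operatorname{Tr}\rho_0\widetilde L_u\widetilde L_{u'}\le e^{r\vartheta^2}\Pr(G\ge y,\ G'\ge y).$$
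Plackett's identity and (24) give, with an absolute implied constant,
$$\Pr(G\ge y,\ G'\ge y)=p^2+\int_0^r\frac{e^{-y^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx\le p^2\big(1+O(r\vartheta^2e^{r\vartheta^2})\big).$$
So the limiting mixed moment is at most $p^2e^{\kappa_1r\vartheta^2/2}$ for a suitable $\kappa_1$.

For independent uniform unit vectors in $\mathbb C^D$, the squared overlap obeys $\mathbb Er^k\le k!/D^k$. Hence
$$\mathbb Ee^{\kappa_1r\vartheta^2/2}\le1+\kappa_1\vartheta^2/D.$$
We can thus fix pairwise nonparallel unit vectors $u_1,\dots,u_M$ whose average over distinct pairs satisfies the same bound. For each $n$, embed them isometrically in the top eigenspace. The average $\bar L=M^{-1}\sum_j\widetilde L_{u_j}$ satisfies
$$\lim\operatorname{Tr}\rho_0(\bar L-p)^2\le p\Big(\frac{\kappa_1\vartheta^2}{D}+\frac{e^{\vartheta^2/2-\vartheta y}}{M}\Big). \tag{26}$$

Take $f(z)=\sum_j(u_j^*z)^n$, so that $F_f(A)=n!\sum_{i,k}(u_i^*Au_k)^n$. The off-diagonal terms vanish in the limit, and
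$$\frac{F_f(A_0)}{n!a^n}\to M,\qquad \lim\frac{F_f(A_{u_j})}{n!a^n}\ge e^{\vartheta\sqrt\lambda}.$$

Suppose a fixed $w$ with $2w<\vartheta\sqrt\lambda-\log M$ were achievable for infinitely many $n$. The event $Y>e^wF_f(A_0)$ defines a test $0\preceq\Pi\preceq I$. For large such $n$,
$$\operatorname{Tr}\rho_0\Pi\le\delta,\qquad \operatorname{Tr}\rho_{u_j}(I-\Pi)\le\delta\quad\text{for all }j.$$
Use $\rho_{u_j}\succeq\rho_0\widetilde L_{u_j}$, average over $j$, and apply Cauchy–Schwarz:
$$\delta\ge\operatorname{Tr}\rho_0\bar L(I-\Pi)\ge\operatorname{Tr}\rho_0\bar L-p\delta-\sqrt{\delta\operatorname{Tr}\rho_0(\bar L-p)^2}.$$
In the limit, this contradicts (25) and (26). □

*Proof of (6).* Put $\varepsilon=(4\kappa_1\lambda/D+1/\lambda)^{1/2}$, which is at most $1/4$ for large $\kappa_0$. Choose
$$p=\frac{\delta(1+2\varepsilon)}{1-\delta},\qquad y=z_p,\qquad \vartheta=\sqrt\lambda+y,\qquad M=\big\lceil\lambda e^{(\lambda-y^2)/2}\big\rceil.$$
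Then $\delta\le p\le2\delta\le1/2$, so $0\le y\le\sqrt\lambda$. Also $\vartheta^2/2-\vartheta y=(\lambda-y^2)/2$. The left side of (25) is $2\varepsilon\delta$, and the right side is at most $\sqrt2\,\varepsilon\delta$. Lemma 5.1 gives
$$\liminf2W_\nu(\delta)\ge\tfrac12(\sqrt\lambda+y)^2-\log(2\lambda).$$
By (24), $z_\delta-y\le2\log(p/\delta)=O(\delta+\varepsilon)$. Replacing $y$ by $z_\delta$ therefore costs $O(\delta\sqrt\lambda+\lambda/\sqrt D+1)$. This proves (6) and completes Theorem 2.1. □

## 6 Mode threshold and copy budgets

### 6.1 Proof of Theorem 2.2

For any $d$, take $f=(u^*z)^n$ and compare $A_0$ with a single $A_u$. The energy ratio tends to $e^{\vartheta\sqrt\lambda}$. The two errors of any test sum to at least
$$\operatorname{Tr}\rho_0\min(1,L_u)\to2\bar\Phi(\vartheta/2).$$
This exceeds $2\delta$ when $\vartheta<2z_\delta$. Hence $\liminf W_\nu(\delta)\ge z_\delta\sqrt\lambda$.

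For $d=1$, let $\widehat A$ be the unbiased linear estimate from the total count or intensity. Its relative variance is at most $\Gamma/N$. Along any sequence of allowed sources, the Lyapunov argument of Section 5.1 applies. Every limit law of $n\log(\widehat A/A)$ is thus centered normal with variance at most $\lambda$. The plug-in estimate gives the upper bound in (i).

For the lower bound in (ii), the two-point bound suffices when $d<20\kappa_1$. Otherwise apply Lemma 5.1 with
$$D=d,\qquad y=0,\qquad \vartheta^2=\min\Big(\lambda,\frac{d}{20\kappa_1}\Big),\qquad M=\lceil20e^{\vartheta^2/2}\rceil.$$
The left side of (25) is at least $1/8$, and the right side is at most $1/\sqrt{80}$. We obtain $\liminf2W_\nu(\delta)\ge\vartheta\sqrt\lambda/2-\log21$, which gives the claim for large $\kappa_0$.

The upper bound $O(\lambda)$ follows from (5). For the other upper bound, use the heterodyne estimate
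$$\bar C=N^{-1}\sum_rZ_rZ_r^*-B_0-I.$$
Its relative error satisfies
$$\epsilon_N:=\|C^{-1/2}(\bar C-C)C^{-1/2}\|\le\sqrt{\Gamma_H}\,\|\widehat\Sigma-I\|,$$
where $\widehat\Sigma$ is the sample covariance of $N$ standard complex normal vectors. For fixed $d$, the matrix $\sqrt N(\widehat\Sigma-I)$ converges in law to a Gaussian unitary ensemble matrix, whose expected norm is $O(\sqrt d)$. When $\epsilon_N<1$,
$$(1-\epsilon_N)^n\le F(\bar C)/F(C)\le(1+\epsilon_N)^n.$$
This gives logarithmic error $O_\delta(\sqrt{d\,\Gamma_Hn^2/N})$ at confidence $1-\delta$. Both remaining claims follow, since $\Gamma_H=(1+1/s_0)\Gamma_Q$. □

### 6.2 A prescribed factor

Fix $\delta\le1/4$ and $0<\epsilon<1$, and ask for the energy within a large factor $e^w$. By Theorem 2.1, a budget
$$N\sim(1+\epsilon)\frac{\Gamma_\nu n^2}{4w}$$
suffices for every polynomial at all large degrees, provided $w$ is large enough. The same budget with $1-\epsilon$ fails if a sufficiently large multiple of $w$ modes carry the maximal background.

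One mode needs only order $\Gamma_\nu n^2/w^2$ copies. The many-mode budget is therefore larger by a factor of order $w$. To leading order in $w$, the heterodyne and quantum budgets keep the ratio $1+1/s_0$ found in [10].

### 6.3 Exponentially small failure probability

Take $\delta=e^{-\tau^2\lambda/2}$ with fixed $0<\tau\le1$, and let $n\to\infty$ and then $\lambda\to\infty$. Under the multiplicity condition of Theorem 2.1, the normalized error $W_\nu(\delta)/\lambda$ tends to $(1+\tau)^2/4$. For one mode it tends to $\tau$. The penalty for many modes is $(1-\tau)^2/4$, and it vanishes at the end of the confidence range (4).

**Scope.** The upper bound uses compactness at fixed $\lambda$. It gives no convergence rate in $n$, so it does not cover sequences on which $\Gamma n^2/N$ diverges at a prescribed speed. We do not treat $\delta<\bar\Phi(\sqrt\lambda)$. The few-mode upper bound $O(\sqrt{d\lambda})$ is not proved for collective measurements when $d>1$ and $s_0\to0$. Theorem 2.1 itself has no restriction on brightness.
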